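\documentclass[11pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title[The uniform law of large numbers under random truncation]
{The uniform law of large numbers under random truncation: a Gaussian counterexample in the plane and an exact condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bivariate truncation, Lynden-Bell estimator, Nonparametric maximum likelihood, Inconsistency, Uniform law of large numbers}

\begin{abstract}
On the line, the Lynden-Bell estimator of an identifiable continuous law obeys a uniform law of large numbers (LLN), however heavy the left truncation is. We show that this is false in the plane. There are bivariate normal laws $F$ and $G$, with $\int dF/G<\infty$, such that almost surely, for all large $n$, every nonparametric maximum likelihood estimator (that is, every limit of a maximizing sequence) gives mass zero to the quadrant $[-\epsilon\sqrt{\log n},\infty)^2$. For arbitrary truncation sets, under a connectedness assumption that identifiability requires, we prove that all these estimators obey the strong law for bounded functions if and only if one explicit integral is finite. We use this criterion to classify all pairs of centered nondegenerate normal laws in the plane and to find the sharp exponents in moment conditions of Woodroofe's type. A second example shows that, even when the integral is finite, the strong law can fail for a function with moments of all orders.
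\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}

The LLN is the first property one asks of an estimator of a distribution, and under left truncation on the line it comes almost for free. Let $Y\sim F$ and $T\sim G$ be independent, and suppose that the pair is recorded only if $T\le Y$. Assume that $F$ and $G$ are continuous and that the lower endpoints of their supports satisfy $a_G\le a_F$, so that $F$ can be identified. Woodroofe \cite{W} proved that the nonparametric maximum likelihood estimator (NPMLE) of Lynden-Bell \cite{LB} is consistent. He and Yang \cite{HY} obtained the strong law for every $F$-integrable function. Fakoor and Zamini \cite{FZ} made that law uniform over classes with finite bracketing numbers in $L^1(F)$. None of these results restricts the speed at which $G$ vanishes at $a_F$. Restrictions enter only with the central limit theorem (CLT). Stute and Wang \cite{SW} assume
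\begin{equation}\label{wood}
\int \frac{dF}{G}<\infty,\qquad \int\frac{\varphi^2}{G}\,dF<\infty ,
\end{equation}
and the uniform CLT of \cite{FZ} assumes $a_G<a_F$.

Bracketing conditions make sense on any sample space, and so does the NPMLE. It is therefore natural to ask whether the theorems of \cite{FZ} extend beyond the line. The estimator for general truncation sets goes back to Turnbull \cite{Tu}. For finitely many sets its theory is due to Vardi \cite{V} and to Gill, Vardi and Wellner \cite{GVW}. For intervals it is the estimator of Efron and Petrosian \cite{EP}. In that case Xiao and Hudgens \cite{XH} characterized existence and uniqueness for a given sample by a directed graph, while Shen \cite{Sh} and de U\~na-\'Alvarez and Van Keilegom \cite{UK} studied the asymptotics under sufficient conditions on the sampling probabilities. The closest work is that of van der Laan \cite{vdL} on bivariate left truncation. As we recall it, consistency is stated there under $\int dF/G<\infty$; we have not been able to compare the standing assumptions of that paper with ours.

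We show that identifiability and \eqref{wood} do not give even the LLN in the plane, and that normal laws already provide a counterexample. We also find a necessary and sufficient condition for the strong law for bounded functions, valid for arbitrary truncation sets. We know of no earlier condition of this kind, even for intervals or quadrants. On the line it holds automatically, which explains why it does not appear in \cite{HY} or \cite{FZ}.

Let $F$ and $G$ be probability measures on two measurable spaces, and let $D$ be a measurable subset of the product with $\alpha:=(F\times G)(D)>0$. The observations $(Y_i,T_i)$, $i\ge1$, are i.i.d. with law $H^*$, where
\[
dH^*=\alpha^{-1}1_D\,d(F\times G).
\]
We call $A_t=\{y:(y,t)\in D\}$ the \emph{window} of $t$, and put
\[
g(y)=G\{t:y\in A_t\},\qquad s(t)=F(A_t).
\]
The marginals of $H^*$ are $dF^*=\alpha^{-1}g\,dF$ and $dG^*=\alpha^{-1}s\,dG$. \emph{Left truncation in $\mathbb R^d$} is the case $D=\{(y,t):t\le y\}$. Then $g$ is the distribution function of $G$ and $s$ is the survival function of $F$. Inequalities between vectors, strict or not, are coordinatewise, and $\one=(1,1)$.

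The probability that an \emph{observed} window contains $y$ is
\[
c(y)=G^*\{t:y\in A_t\}=\alpha^{-1}\int 1_D(y,t)s(t)\,dG(t).
\]
Our results are expressed through
\begin{equation}\label{kappa}
\omega(y)=\frac{g(y)}{\alpha c(y)}\ge1,\qquad \kappa=\int\omega\,dF=\int\frac{dF^*}{c}.
\end{equation}

Write $K_{ij}=1_D(Y_i,T_j)$, so that $K_{jj}=1$. For a probability vector $w=(w_1,\dots,w_n)$ with positive entries, the likelihood of $\sum_iw_i\delta_{Y_i}$ given the windows is
\[
L_n(w)=\prod_{j=1}^n\frac{w_j}{W_j},\qquad W_j=\sum_{i=1}^nK_{ij}w_i .
\]
Tied observations carry separate weights, which does not affect the maximizing measures. Even on the line the supremum of $L_n$ need not be attained, because of the empty inner risk sets discussed by Keiding and Gill \cite{KG}. We therefore allow limits.

\begin{definition}
A sequence of positive probability vectors is \emph{maximizing} if $L_n$ tends to $\sup L_n$ along it. An \emph{NPMLE} is a measure $\hat F=\sum_iw_i\delta_{Y_i}$, where $w$ is the limit of a maximizing sequence. The set of all NPMLEs is denoted by $\M_n$.
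\end{definition}

The set $\M_n$ is never empty and contains every true maximizer. For left truncation on the line, with $Y_1<\dots<Y_n$, put $\lambda_i=w_i/\sum_{l\ge i}w_l$ and $r_i=\#\{j:T_j\le Y_i\le Y_j\}$. Then $L_n=\prod_{i<n}\lambda_i(1-\lambda_i)^{r_i-1}$, so $\lambda_i\to1/r_i$ along every maximizing sequence. Hence $\M_n$ consists of the Lynden-Bell estimator alone.

\begin{definition}
Observation $j\le n$ is \emph{uncovered} in the sample of size $n$ if $Y_j\notin A_{T_l}$ for all $l\le n$, $l\ne j$.
\end{definition}

\begin{definition}
The bracketing number $N_{[\,]}(\epsilon,\mathcal F,L^1(F))$ is the least number of sets $\{\varphi:l\le\varphi\le u\}$, with $l,u\in L^1(F)$ and $\int(u-l)\,dF<\epsilon$, that cover $\mathcal F$. An \emph{envelope} of $\mathcal F$ is a measurable $\Phi$ with $|\varphi|\le\Phi$ for all $\varphi\in\mathcal F$.
\end{definition}

``Almost surely'' always means ``on a measurable event of probability one''. Section 2 states the theorems and reduces the first two of them to four propositions. Section 3 contains the remaining proofs.

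\section{\bf Main results}

\subsection{\bf An exact condition for the uniform LLN}
We use the following form of the connectedness condition of \cite{V,GVW}.

\medskip
{\bf Assumption I.} If $B$ is measurable and $\min\{F(A_t\cap B),F(A_t\setminus B)\}=0$ for $G$-almost every $t$, then $F(B)\in\{0,1\}$.
\medskip

Without it $F$ cannot be identified. Indeed, if $B$ violates it and $E=\{t:F(A_t\cap B)>0\}$, then the laws proportional to $(1+1_B)\,dF$ and $(1+1_E)^{-1}dG$ produce the same $H^*$. For left truncation the assumption holds whenever $G\{s>1-\epsilon\}>0$ for all $\epsilon>0$. This covers continuous $F$ on the line with $a_G\le a_F$, and all laws with everywhere positive densities on $\mathbb R^d$.

Taking $B=\{g=0\}$ shows that Assumption I gives $g>0$ $F$-a.e. By Fubini's theorem,
\begin{equation}\label{null}
G\{t:y\in A_t,\ s(t)=0\}=0\quad\text{for $F$-a.e. }y .
\end{equation}
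Hence $c>0$ and $\omega<\infty$ $F$-a.e.

\begin{theorem}\label{crit}
Let Assumption {\bf I} hold.
\begin{enumerate}
\item[(a)] Suppose that $\kappa<\infty$. Let $\mathcal F$ be a class of measurable functions with $N_{[\,]}(\epsilon,\mathcal F,L^1(F))<\infty$ for all $\epsilon>0$ and with an envelope $\Phi$ such that $\int\Phi\,\omega\,dF<\infty$. Then
\begin{equation}\label{ulln}
\sup_{\hat F\in\M_n}\ \sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\hat F-F)\Big|\longrightarrow0\quad a.s.
\end{equation}
\item[(b)] Suppose that $\kappa=\infty$. Then, almost surely, the point mass $\delta_{Y_n}$ belongs to $\M_n$ for infinitely many $n$.
\end{enumerate}
Consequently \eqref{ulln} holds for every class consisting of one bounded measurable function if and only if $\kappa<\infty$.
\end{theorem}

The theorem rests on two propositions, which are proved in Section \ref{proofs}. The first compares the NPMLE with the weights one would use if $g$ and $\alpha$ were known.

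\begin{proposition}\label{weights}
Let Assumption {\bf I} hold, let $\kappa<\infty$, and let $\Phi\ge0$ satisfy $\int\Phi\,\omega\,dF<\infty$. Then, almost surely,
\[
\sup_w\sum_{i=1}^n\Big|w_i-\frac{\alpha}{n\,g(Y_i)}\Big|\,\Phi(Y_i)\longrightarrow0,
\]
where $w$ runs over the limits of maximizing sequences.
\end{proposition}

\begin{proposition}\label{often}
Let Assumption {\bf I} hold and let $\kappa=\infty$. Almost surely there are infinitely many $n$ for which observation $n$ is uncovered in the sample of size $n$. For each such $n$ we have $\delta_{Y_n}\in\M_n$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{crit}}]
By Proposition \ref{weights}, in (a) we may replace $\hat F$ by the positive measure $F_n^\circ=n^{-1}\sum_i\alpha g(Y_i)^{-1}\delta_{Y_i}$. The ordinary strong law gives $\int\psi\,dF_n^\circ\to\int\psi\,dF$ a.s. for each $\psi\in L^1(F)$. We finish with the bracketing argument of DeHardt \cite{De}, as in \cite{FZ}. Given finitely many $\epsilon$-brackets covering $\mathcal F$, the quantity $\sup_{\mathcal F}|\int\varphi\,d(F_n^\circ-F)|$ exceeds the largest error at their endpoints by at most $\epsilon$. This proves (a).

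Part (b) is contained in Proposition \ref{often}. If $\kappa=\infty$, the a.e. finite function $\omega$ is not a.e. constant, so there is a set $B$ with $0<F(B)<1$. By (b), \eqref{ulln} fails for $\mathcal F=\{1_B\}$.
\end{proof}

\begin{remark}
A sample with an uncovered observation violates the strong connectivity condition of \cite{V,XH} for existence and uniqueness of a true maximizer. Thus, under Assumption I, if that condition holds for all large $n$ with positive probability, then $\kappa<\infty$ and the strong law for bounded functions follows.
\end{remark}

\begin{corollary}\label{line}
Let Assumption {\bf I} hold. Suppose either that the model is left truncation on the line, or that $g\ge\gamma>0$ $F$-a.e. Then $\omega$ is essentially bounded, and \eqref{ulln} holds for every class with finite bracketing numbers in $L^1(F)$.
\end{corollary}

\begin{proof}
On the line let $m$ be a median of $F$. Then $g(m)>0$ and $\alpha c(y)\ge g(y\wedge m)/2$, so $\omega\le2/g(m)$. In the second case choose $\epsilon>0$ with $G\{0<s<\epsilon\}\le\gamma/2$. By \eqref{null}, $\alpha c\ge\epsilon\gamma/2$ a.e. Finally, a class with finite bracketing numbers has an envelope in $L^1(F)$.
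\end{proof}

The first case recovers the laws of \cite{HY} and \cite[Theorem 1]{FZ} for identifiable $F$. The second is the analogue, for arbitrary windows, of the condition $a_G<a_F$.

\subsection{\bf Normal laws in the plane}
Theorem \ref{crit}(b) says that \emph{some} NPMLE is wrong \emph{infinitely often}. For normal laws it can happen that \emph{every} NPMLE is wrong for \emph{all} large $n$. In this subsection $\Sigma$ and $\Gamma$ are positive definite $2\times2$ matrices and
\[
\mathcal C=\{y\in\mathbb R^2:\ \Sigma^{-1}y\ge0,\ (\Sigma^{-1}+\Gamma^{-1})y\le0\}.
\]

\begin{theorem}\label{gauss}
Consider left truncation in $\mathbb R^2$ with $F=N(0,\Sigma)$ and $G=N(0,\Gamma)$.
\begin{enumerate}
\item[(a)] The law \eqref{ulln} holds for all uniformly bounded classes with finite bracketing numbers in $L^1(F)$ if and only if $\mathcal C=\{0\}$.
\item[(b)] If $\mathcal C$ has an interior point, there is $\epsilon>0$ such that almost surely, for all large $n$,
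\begin{equation}\label{collapse}
\hat F\big([-\epsilon\sqrt{\log n},\infty)^2\big)=0\qquad\text{for every }\hat F\in\M_n .
\end{equation}
\end{enumerate}
\end{theorem}

Under \eqref{collapse} the uniform error of the estimated survival function tends to $1$, its largest possible value. We again postpone the proofs of two propositions to Section \ref{proofs}.

\begin{proposition}\label{cone}
In the setting of Theorem \ref{gauss}, $\kappa<\infty$ if and only if $\mathcal C=\{0\}$.
\end{proposition}

\begin{proposition}\label{chain}
In the setting of Theorem \ref{gauss}, let $\mathcal C$ have an interior point. There are $\epsilon>0$ and an integer $M$ such that almost surely, for all large $n$, the sample of size $n$ contains an uncovered observation $j$ and observations $i_0\ne j,i_1,\dots,i_M$ with
\[
T_j\le Y_{i_0},\qquad T_{i_l}\le Y_{i_{l+1}}\quad(0\le l<M),\qquad T_{i_M}\le-\epsilon\sqrt{\log n}\,\one .
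\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
Part (a) follows from Theorem \ref{crit} and Proposition \ref{cone}. For (b), take the observations of Proposition \ref{chain}. By Lemma \ref{score}(c) below, every NPMLE gives weight zero to $i_0$. By Lemma \ref{score}(d) it then gives weight zero to $i_1,\dots,i_M$, and finally to every $i$ with $Y_i\ge T_{i_M}$.
\end{proof}

The next corollary shows that case (b) occurs. It also determines which moment conditions of Woodroofe's type guarantee consistency.

\begin{corollary}\label{pq}
For $p,q>0$ consider the conditions
\begin{equation}\label{mom}
\int g^{-p}\,dF<\infty,\qquad\int s^{-q}\,dG<\infty .
\end{equation}
If $pq\ge1$, then Assumption {\bf I} and \eqref{mom} imply $\kappa<\infty$, for any truncation sets. If $pq<1$, there are centered nondegenerate normal laws on $\mathbb R^2$ for which, under left truncation, both \eqref{mom} and \eqref{collapse} hold.
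\end{corollary}

\begin{proof}
Let $pq\ge1$. The Cauchy--Schwarz inequality gives $g(y)^2\le\alpha c(y)\int1_D(y,t)s(t)^{-1}dG(t)$. By H\"older's inequality on $D$,
\[
\kappa\le\iint_D\frac{dF(y)\,dG(t)}{g(y)s(t)}
\le\Big(\int g^{-p}dF\Big)^{\frac1{p+1}}\Big(\int s^{-1/p}dG\Big)^{\frac p{p+1}}<\infty .
\]

Let $pq<1$. Choose $q<\mu_1<\mu_2<1/p$, and then $\beta=(\beta_1,\beta_2)$ with
\[
1<\beta_1<\beta_2<\frac{1+\mu_2}{1+\mu_1}.
\]
Define $\Sigma$ and $\Gamma$ by
\begin{equation}\label{example}
y^\top\Sigma^{-1}y=(\beta\cdot y)^2+(\one\cdot y)^2,\qquad
y^\top\Gamma^{-1}y=\mu_1(\beta\cdot y)^2+\mu_2(\one\cdot y)^2 .
\end{equation}
At the point with $\beta\cdot y=1$ and $\one\cdot y=-1$ we have
\[
\Sigma^{-1}y=\beta-\one>0,\qquad(\Sigma^{-1}+\Gamma^{-1})y=(1+\mu_1)\beta-(1+\mu_2)\one<0 .
\]
So Theorem \ref{gauss}(b) applies. Integration over a unit square gives, for a constant $C$,
\[
g(y)\ge C^{-1}e^{-y^\top\Gamma^{-1}y/2-C|y|},\qquad s(t)\ge C^{-1}e^{-t^\top\Sigma^{-1}t/2-C|t|}.
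\]
Since $\Sigma^{-1}-p\Gamma^{-1}$ and $\Gamma^{-1}-q\Sigma^{-1}$ are positive definite, \eqref{mom} follows.
\end{proof}

\begin{remark}
With $p=1$ and $q=1/2$, the laws \eqref{example} satisfy \eqref{wood} for every bounded $\varphi$. On the line these conditions give the finite-dimensional CLT \cite{SW}, \cite[Remark 1]{FZ}. In the plane they do not give the LLN, even in probability, for the indicator of one quadrant. No higher moment of $1/g$ helps, since $p$ may be arbitrarily large. Alternatively, taking $\mu_1,\mu_2$ close to $1$ makes $F$ and $G$ arbitrarily close in total variation, although $F=G$ gives $\mathcal C=\{0\}$.
\end{remark}

\begin{remark}
The failure belongs to maximum likelihood and not to the model. Let $F$ and $G$ have positive densities on $\mathbb R^2$. The values $Y_i$ for which $T_i\le-k\one\le Y_i$ are i.i.d. with law $F(\cdot\mid Y\ge-k\one)$. Let $k_n$ be the largest integer $k\le n$ for which the sample contains at least $\sqrt n$ such values. Then $k_n\to\infty$ a.s. Hoeffding's inequality and a union bound over $k\le n$ show that the empirical measure of the values selected at $k_n$ obeys the strong law, with limit $\int\varphi\,dF$, for every bounded $\varphi$.
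\end{remark}

\subsection{\bf Unbounded functions}
On the line an envelope in $L^1(F)$ is enough. In the plane the weight $\omega$ in Theorem \ref{crit}(a) cannot be dropped, nor replaced by a smaller power of itself.

\begin{theorem}\label{unb}
There are laws $F$ and $G$ on $\mathbb R^2$ that satisfy Assumption {\bf I} and $\kappa<\infty$ under left truncation, and a function $\varphi\ge0$, such that
\[
\int\varphi^p\omega^\theta\,dF<\infty\quad\text{for all }p\ge1,\ 0\le\theta<1,
\]
and yet
\[
\limsup_{n\to\infty}\ \inf_{\hat F\in\M_n}\int\varphi\,d\hat F=\infty\quad a.s.
\]
\end{theorem}

\section{\bf Proofs}\label{proofs}

We begin with some deterministic facts. For a positive vector $w$ define the scores
\[
e_i(w)=1-w_i\sum_{j=1}^n\frac{K_{ij}}{W_j},\qquad 1\le i\le n .
\]

\begin{lemma}\label{score}
Fix the sample, and let $\hat w$ be the limit of a maximizing sequence.
\begin{enumerate}
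\item[(a)] All the scores tend to zero along the sequence.
\item[(b)] If $j$ is uncovered, then $\delta_{Y_j}\in\M_n$.
\item[(c)] If $j$ is uncovered, $i\ne j$ and $K_{ij}=1$, then $\hat w_i=0$.
\item[(d)] If $\hat w_l=0$ and $K_{il}=1$, then $\hat w_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $L_n$ is homogeneous of degree zero. Let $\ell(\theta)$ be the value of $\log L_n$ after $w_i$ is replaced by $e^\theta w_i$. Then $\ell'(0)=e_i(w)$ and $\ell''\ge-n$. Hence
\[
\sup\log L_n\ge\log L_n(w)+e_i(w)^2/(2n),
\]
which gives (a).

If $j$ is uncovered, $w_j$ occurs only in the factor $w_j/W_j$, which is nondecreasing in $w_j$. Multiply the $j$th coordinates of a maximizing sequence by sufficiently large numbers and renormalize. This gives (b). In the same situation $e_j=1-w_j/W_j\ge w_i/W_j\ge w_i$ for the index $i$ in (c), so (c) follows from (a).

Every factor of $L_n$ is at most $1$. Thus $K_{il}=1$ implies $w_i\le W_l\le w_l/L_n(w)$. Since $\sup L_n>0$, this gives (d).
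\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{often}}]
Let $\tau(y)=\min\{j\ge1:y\in A_{T_j}\}$. Given the first $n-1$ observations, the probability that observation $n$ is uncovered in the sample of size $n$ is $F^*\{y:\tau(y)\ge n\}$. By L\'evy's conditional Borel--Cantelli lemma, it suffices to show that
\[
Z:=\sum_{n\ge1}F^*\{\tau\ge n\}=\int\tau\,dF^*=\infty\quad a.s.
\]
We use the argument of Jeulin's lemma \cite{J}. Suppose that $\Omega_0=\{Z\le M\}$ has probability $\rho>0$ for some finite $M$. Since $P(\tau(y)\le x)\le xc(y)$ for $x>0$,
\[
E[\tau(y)1_{\Omega_0}]\ge\frac{\rho}{2c(y)}\,P\Big(\Omega_0\cap\Big\{\tau(y)>\frac{\rho}{2c(y)}\Big\}\Big)\ge\frac{\rho^2}{4c(y)} .
\]
Integrating against $F^*$ gives $M\ge\rho^2\kappa/4=\infty$, a contradiction. The last assertion is Lemma \ref{score}(b).
\end{proof}

To prove Proposition \ref{weights} we need two more lemmas. The first prevents mass from escaping.

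\begin{lemma}\label{cover}
If $\kappa<\infty$, then almost surely, for all large $n$,
\[
\sum_{j=1}^nK_{ij}\ge\frac{n\,c(Y_i)}4\qquad\text{for all }i\le n .
\]
\end{lemma}

\begin{proof}
Let $N=2^k$, and for $i\le2N$ put $R_i=1+\sum_{j\le N,\,j\ne i}K_{ij}$. Given $Y_i=y$, the variable $R_i$ is stochastically at least as large as a binomial variable with parameters $N$ and $c(y)$. By Chernoff's inequality,
\[
P\big(R_i<Nc(Y_i)/2\text{ for some }i\le2N\big)\le2N\int e^{-Nc/8}\,dF^* .
\]
As $\sum_{k\ge1}2^ke^{-2^kx}\le2/x$, these bounds sum to at most $32\kappa$. Apply the Borel--Cantelli lemma, and note that $\sum_{j\le n}K_{ij}\ge R_i$ whenever $N\le n\le2N$ and $i\le n$.
\end{proof}

The second lemma transfers Assumption I to the sample. Let
\[
h(y,t)=\frac{\alpha\,1_D(y,t)}{g(y)s(t)},\qquad h_{ij}=h(Y_i,T_j),
\]
with $h=0$ where the denominator vanishes. Then $h$ is the density of $H^*$ with respect to $F^*\times G^*$, so its integral in either variable equals $1$ a.e.

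\begin{lemma}\label{conn}
Under Assumption {\bf I} the following hold almost surely.
\begin{enumerate}
\item[(a)] $\displaystyle\Delta_n:=\frac1n\sum_i\Big|\frac1n\sum_jh_{ij}-1\Big|+\frac1n\sum_j\Big|\frac1n\sum_ih_{ij}-1\Big|\to0$.
\item[(b)] For all sequences $x=x^{(n)}$ and $z=z^{(n)}$ in $[0,1]^n$,
\[
\frac1{n^2}\sum_{i,j}h_{ij}(x_i-z_j)^2\to0\quad\text{implies}\quad\frac1n\sum_ix_i^2-\Big(\frac1n\sum_ix_i\Big)^2\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose refining sequences of finite measurable partitions $\mathcal B_m$ and $\mathcal E_m$ of the two spaces, and functions $h^{(m)}$ constant on products of their cells, such that $\epsilon_m:=\|h-h^{(m)}\|_{L^1(F^*\times G^*)}\to0$. The variables $1/g(Y_1)$ and $1/s(T_1)$ have means at most $1/\alpha$. Therefore
\[
\frac1{n^2}\sum_ih_{ii}\le\alpha\,\max_{i\le n}\frac1{n\,g(Y_i)}\cdot\frac1n\sum_i\frac1{s(T_i)}\to0\quad a.s.
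\]
For the terms with $i\ne j$ we use Hoeffding's theorem \cite{H} that a $U$-statistic with an integrable kernel converges a.s. to its mean. We obtain
\begin{equation}\label{step}
\frac1{n^2}\sum_{i,j}|h-h^{(m)}|(Y_i,T_j)\to\epsilon_m\quad a.s.
\end{equation}
Fix an outcome at which \eqref{step} holds for all $m$ and the empirical frequencies of all cells converge to their probabilities.

The upper limit of the first term of $\Delta_n$ is at most
\[
\epsilon_m+\int\Big|\int h^{(m)}dG^*-1\Big|\,dF^*\le2\epsilon_m .
\]
The same bound holds for the second term. This proves (a).

For (b), every subsequence has a further subsequence along which the limits
\[
\ell_r(B)=\lim\frac1n\sum_ix_i^r1_B(Y_i),\qquad r=1,2,
\]
exist for all cells $B$, together with the corresponding limits for $z$. We have $0\le\ell_r(B)\le F^*(B)$ and $\ell_1(B)^2\le\ell_2(B)F^*(B)$. The functions equal to $\ell_r(B)/F^*(B)$ on the non-null cells $B\in\mathcal B_m$ form a bounded martingale in $m$. Its limit $\xi_r$ takes values in $[0,1]$ and satisfies $\ell_r(B)=\int_B\xi_r\,dF^*$. Moreover $\xi_1^2\le\xi_2$ a.e. Define $\zeta_1,\zeta_2$ from $z$ in the same way.

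Along the subsequence, $n^{-2}\sum_{i,j}h^{(m)}(Y_i,T_j)(x_i-z_j)^2$ tends to
\[
\iint h^{(m)}(y,t)\big[\xi_2(y)-2\xi_1(y)\zeta_1(t)+\zeta_2(t)\big]\,dF^*(y)\,dG^*(t).
\]
Use \eqref{step} and the hypothesis of (b), and let $m\to\infty$. This gives
\[
\int\Big[(\xi_2-\xi_1^2)(y)+(\zeta_2-\zeta_1^2)(t)+\big(\xi_1(y)-\zeta_1(t)\big)^2\Big]\,dH^*(y,t)=0 .
\]
All three terms are nonnegative. Hence $\xi_2=\xi_1^2$ a.e., and for $G$-a.e. $t$ the function $\xi_1$ is $F$-a.e. constant on $A_t$. Assumption I, applied to the sets $\{\xi_1>a\}$, shows that $\xi_1$ is a.e. constant. So the empirical variance of $x$ tends to $\int\xi_2\,dF^*-(\int\xi_1\,dF^*)^2=0$ along the subsequence. This proves (b).
\end{proof}

The score equations say that a diagonal rescaling of $(K_{ij})$ is doubly stochastic. The first half of the next proof is thus a stability statement for matrix scaling. It is related in spirit to the work of Nutz and Wiesel \cite{NW} on Schr\"odinger potentials, but does not use their results.

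\begin{proof}[\textbf{Proof of Proposition \ref{weights}}]
Since $\kappa<\infty$, we may assume that $\Phi\ge1$. The function $\Psi=\Phi/c$ is $F^*$-integrable, and $\alpha/g\le1/c$. Fix an outcome at which the conclusions of Lemmas \ref{cover} and \ref{conn} hold, together with the strong laws for $\alpha/g$ and for $\Psi1\{\Psi>M\}$, $M=0,1,\dots$. In particular,
\begin{equation}\label{ui}
\frac1n\sum_{i\in S_n}\Psi(Y_i)\to0\quad\text{whenever }S_n\subset\{1,\dots,n\},\ |S_n|=o(n).
\end{equation}
By Lemma \ref{score}(a), it suffices to prove the convergence for an arbitrary sequence of positive probability vectors $w=w^{(n)}$ with $\max_i|e_i(w)|\le1/n$.

Let $\lambda_n>0$ be a median of the numbers $nw_ig(Y_i)/\alpha$, and put
\[
a_i=\frac{nw_ig(Y_i)}{\alpha\lambda_n},\qquad b_j=\frac{W_j}{\lambda_ns(T_j)},\qquad
\pi_{ij}=\frac{K_{ij}w_i}{nW_j}=\frac{h_{ij}}{n^2}\,\frac{a_i}{b_j}.
\]
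Then $\sum_i\pi_{ij}=1/n$ and $\sum_j\pi_{ij}=(1-e_i)/n$. With $x_i=a_i/(1+a_i)$ and $z_j=b_j/(1+b_j)$ we have
\[
\Big(\frac{a_i}{b_j}-1\Big)(x_i-z_j)=\frac{(a_i-b_j)^2}{b_j(1+a_i)(1+b_j)}\ge(x_i-z_j)^2 .
\]
Consequently
\[
\frac1{n^2}\sum_{i,j}h_{ij}(x_i-z_j)^2\le\sum_{i,j}\Big(\pi_{ij}-\frac{h_{ij}}{n^2}\Big)(x_i-z_j)\le\Delta_n+\frac1n .
\]
The last step uses only the row and column sums and $0\le x_i,z_j\le1$. By Lemma \ref{conn}, the empirical variance of the $x_i$ tends to zero. Since $1/2$ is a median of the $x_i$,
\begin{equation}\label{most}
\#\{i\le n:|a_i-1|>\epsilon\}=o(n)\qquad\text{for every }\epsilon>0 .
\end{equation}

It remains to control the exceptional indices. At least half of the $a_i$ are $\ge1$, and $g\le1$. Thus $1=\sum_iw_i\ge\alpha\lambda_n/2$, that is, $\lambda_n\le2/\alpha$. As $W_j\le1$, we have $w_i\sum_jK_{ij}\le1-e_i\le2$. Lemma \ref{cover} now gives $nw_i\le8/c(Y_i)$ for all $i\le n$, when $n$ is large. Hence
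\[
c(Y_i)\Big|nw_i-\frac{\alpha\lambda_n}{g(Y_i)}\Big|\le
\begin{cases}2\epsilon/\alpha&\text{if }|a_i-1|\le\epsilon,\\ 8+2/\alpha&\text{otherwise.}\end{cases}
\]
Together with \eqref{ui} and \eqref{most}, this yields
\[
\sum_i\Big|w_i-\frac{\alpha\lambda_n}{n\,g(Y_i)}\Big|\,\Phi(Y_i)\to0 .
\]
Now $\Phi\ge1$, $\sum_iw_i=1$ and $n^{-1}\sum_i\alpha/g(Y_i)\to1$, so $\lambda_n\to1$. Since $n^{-1}\sum_i\alpha\Phi(Y_i)/g(Y_i)\le n^{-1}\sum_i\Psi(Y_i)$ is bounded, we may replace $\lambda_n$ by $1$.
\end{proof}

We turn to the normal laws. Put
\[
I(y)=\tfrac12y^\top\Sigma^{-1}y,\quad J(t)=\tfrac12t^\top\Gamma^{-1}t,\quad V(y,t)=I(y)+J(t),\quad Q(y)=V(y,y),
\]
and
\[
u(y)=\Sigma^{-1}y,\qquad v(y)=-(\Sigma^{-1}+\Gamma^{-1})y=-\nabla Q(y).
\]
Thus $\mathcal C=\{u\ge0,\,v\ge0\}$, and its interior is $\{u>0,\,v>0\}$. The law $H^*$ has density $C_0e^{-V}$ on $D$, for a constant $C_0$. Fix $y$, and describe an observation $(Y,T)$ by $x=y-T$ and $x'=Y-T\ge0$. Expanding the two quadratic forms at $y$, we find that $(x,x')$ has density
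\begin{equation}\label{dens}
C_0\exp\big\{-Q(y)-u(y)\cdot x'-v(y)\cdot x-I(x'-x)-J(x)\big\}.
\end{equation}
The integral of \eqref{dens} over $x,x'\ge0$ is $c(y)$. Setting $x'=x$ and integrating over $x\ge0$ gives the density $f^*(y)$ of $F^*$. Below, $C$ denotes finite positive constants that do not depend on the large parameter $r$ and may change from line to line.

\begin{proof}[\textbf{Proof of Proposition \ref{cone}}]
Let $0\ne y_0\in\mathcal C$, $r\ge1$ and $|y-ry_0|\le1$. Integration over $x\in[0,1/r]^2$ gives $f^*(y)\ge C^{-1}r^{-2}e^{-Q(y)}$. The form $I(x'-x)+J(x)$ is positive definite in $(x,x')$, and $u(y)-ru(y_0)$ and $v(y)-rv(y_0)$ are bounded. Hence
\begin{align*}
c(y)&\le Ce^{-Q(y)}\iint_{x,x'\ge0}e^{-(ru(y_0)+\one)\cdot x'-(rv(y_0)+\one)\cdot x}\,dx\,dx'\\
&\le Cr^{-2}e^{-Q(y)},
\end{align*}
because $u(y_0)$ and $v(y_0)$ are nonnegative and nonzero. So $f^*/c$ is bounded away from zero on a set of infinite area, and $\kappa=\infty$.

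Now let $\mathcal C=\{0\}$. Write $\Pi_y=\{(z,t'):t'\le z,\ t'\le y\}$, so that $c(y)=C_0\int_{\Pi_y}e^{-V}$. We claim that a point $(y,t)\ne0$ with $t\le y$ never minimizes $V$ on $\Pi_y$. If it did, the Karush--Kuhn--Tucker conditions would give vectors $a,b\ge0$ with
\[
\Sigma^{-1}y=a,\qquad\Gamma^{-1}t=-(a+b),\qquad(a+b)_k\,(y-t)_k=0\quad(k=1,2).
\]
If $a+b=0$, then $y=t=0$. If $a+b>0$, then $t=y\in\mathcal C$, so again $y=t=0$. If only the $k$th coordinate of $a+b$ is positive, then $(y-t)_k=\Sigma_{kk}a_k+\Gamma_{kk}(a+b)_k>0$. Each case is a contradiction, which proves the claim.

Thus there is $(z,t')\in\Pi_y$ with $V(z,t')<V(y,t)$. Lowering $t'$ slightly, we may assume that $t'<z$ and $t'<y$. These strict inequalities persist near $(y,t)$. By compactness there are $\eta>0$ and finitely many points $(z,t')$ such that, for each unit vector $(y,t)\in D$, one of them satisfies
\[
t'+\eta\one\le z,\qquad t'+\eta\one\le y,\qquad V(z,t')\le V(y,t)-2\eta .
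\]
For all large $r$, the unit ball about $r(z,t')$ lies in $\Pi_{ry}$, and $V\le V(ry,rt)-\eta r^2$ on it. Therefore $e^{-V(ry,rt)}/c(ry)\le Ce^{-\eta r^2}$. Since $c$ is bounded away from zero on bounded sets,
\[
\kappa=C_0\iint_D\frac{e^{-V(y,t)}}{c(y)}\,dy\,dt<\infty.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{chain}}]
Take an interior point $y_0$ of $\mathcal C$ with $Q(y_0)=1$. As $\nabla Q(y_0)<0$, there is $\delta>0$ such that $z_0=y_0+\delta\one$ satisfies $Q(z_0)<1$. Choose $b>0$ and a nondegenerate closed arc $\mathcal A$ of the ellipse $\{Q=1\}$ on which
\[
y<z_0,\qquad u(y)\ge b\one,\qquad v(y)\ge b\one .
\]
For $N=2^k$ define $r>0$ by $r^4e^{r^2}=N$. Then $r^2\sim\log N$, so $r$ is of order $\sqrt k$. We treat all $n\in[N,2N]$ at once, outside an event whose probability is summable in $k$. Throughout, $k$ is large.

\emph{Step 1: an uncovered observation.} Choose points $y_1,\dots,y_m$ on $r\mathcal A$, with $r/C\le m\le Cr$, whose mutual distances in the maximum norm exceed $1$. For a single observation consider the sets
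\begin{gather*}
B_l=\{y_l-\one\le T\le y_l\},\\
B_l'=B_l\cap\{Y\le y_l\},\qquad B_l''=\{T\le y_l\}\setminus B_l .
\end{gather*}
The $B_l$ are disjoint. At $y=y_l$ and for $x,x'\ge0$, the density \eqref{dens} is at most $C_0e^{-r^2}e^{-br\one\cdot(x+x')}$. It is at least $C^{-1}e^{-r^2}$ when $x\in[1/r,2/r]^2$ and $x'\in[0,1/r]^2$, and such observations belong to $B_l'$. Since $r^{-4}e^{-r^2}=1/N$,
\begin{equation}\label{boxes}
H^*(B_l)\le\frac CN,\qquad H^*(B_l')\ge\frac1{CN},\qquad H^*(B_l'')\le\frac{Ce^{-br}}N .
\end{equation}

Let $E_l$ be the event that exactly one of the first $2N$ observations lies in $B_l$, and that this one has index at most $N$ and lies in $B_l'$. For $l=1,\dots,m$ in turn, reveal the indices and values of those of the first $2N$ observations that lie in $B_l$. Let $Z_l$ be the number revealed in the first $l$ steps. Given the first $l-1$ steps, the other observations are i.i.d., with law $H^*$ conditioned on avoiding $B_1\cup\dots\cup B_{l-1}$. This union has probability at most $Cm/N\le1/2$. So on $\{Z_{l-1}\le N/2\}$ the conditional probability of $E_l$ is at least
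\[
\frac N2\cdot\frac1{CN}\Big(1-\frac{2C}N\Big)^{2N}\ge\rho
\]
for a constant $\rho\in(0,1)$. By induction and Markov's inequality,
\[
P(\text{no }E_l\text{ occurs})\le(1-\rho)^m+P(Z_m>N/2)\le(1-\rho)^m+\frac{Cm}N .
\]
By \eqref{boxes}, the probability that one of the first $2N$ observations lies in $\bigcup_lB_l''$ is at most $Cme^{-br}$. These bounds are summable in $k$, because $m$ and $r$ are of order $\sqrt k$.

Outside the exceptional events, let $j\le N$ be the observation singled out by some $E_l$. Then $Y_j\le y_l$, and no other $i\le2N$ has $T_i\le y_l$. So $j$ is uncovered in every sample of size $n\in[N,2N]$. Moreover $T_j\le Y_j<rz_0$.

\emph{Step 2: a chain back to the origin.} For $0\le\theta\le1$ we have $V(\theta z_0,\theta z_0)=\theta^2Q(z_0)\le Q(z_0)<1$. So there are $\epsilon>0$ and $\eta\in(0,1/2)$ such that
\[
V(\theta z_0,\theta z_0-2\epsilon\one)\le1-2\eta\qquad(0\le\theta\le1).
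\]
Choose $M\ge1$ so that consecutive points $z_l=(1-l/M)z_0$, $0\le l\le M$, differ by at most $2\epsilon$ in each coordinate. The set
\[
\{rz_l\le Y\le rz_l+\one,\quad r(z_l-2\epsilon\one)-\one\le T\le r(z_l-2\epsilon\one)\}
\]
is a unit cube in $D$ on which $V\le(1-\eta)r^2$. Its $H^*$-probability is thus at least $C_0N^{\eta-1}$. Except with probability $(M+1)\exp(-C_0N^\eta)$, which is summable in $k$, the $l$th cube contains an observation $i_l\le N$ for every $l$.

Now $T_j\le Y_j<rz_0\le Y_{i_0}$, so in particular $i_0\ne j$. Also $T_{i_l}\le r(z_l-2\epsilon\one)\le rz_{l+1}\le Y_{i_{l+1}}$ for $l<M$. Finally $T_{i_M}\le-2\epsilon r\one\le-\epsilon\sqrt{\log n}\,\one$ for $n\le2N$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{unb}}]
\emph{Step 1: the model.} We place the atoms of $F$ at the points $(i,-i)$, $i\ge1$. The window of $t=(a,-b)$ contains exactly the atoms with $a\le i\le b$. So any finite run of consecutive atoms can serve as a window. For $k\ge1$ put
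\[
m_k=2^{-k-1-2^{k+2}},\qquad n_k=m_k^{-2},\qquad d_k=\big\lceil\sqrt{\log(k+1)}\,\big\rceil .
\]
Then $m_{k+1}=2^km_k^2$, $\sum_{l\ge k}m_l\le2m_k$ and $\sum_k(d_k+1)m_k\le1/2$.

Call the first atom $o$, and split the others into consecutive blocks $x_{k,0},\dots,x_{k,d_k}$, $k\ge1$. The law $F$ gives mass $m_k$ to each atom of block $k$ and the remaining mass to $o$. The law $G$ gives mass $m_k$ to each \emph{short window} $\{x_{k,l-1},x_{k,l}\}$, $1\le l\le d_k$, and mass $m_k$ to the \emph{long window} $\Lambda_k$ that runs from $o$ to $x_{k,0}$. It gives the remaining mass to the window $\{o\}$. Then $F\{o\}\ge1/2$ and $\alpha\ge1/4$. Any two atoms lie in a common long window, so Assumption I holds.

Let $x$ be an atom of block $k$, and let $\bar g\ge m_{k+1}$ be the $G$-mass of the long windows containing it. Then $g(x)\le2m_k+\bar g$ and $\alpha c(x)\ge\bar g/2$. Hence
\[
\omega(x)\le2+2^{2-k}/m_k\le4/m_k .
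\]
The first bound gives $\kappa\le\omega(o)+\sum_k(d_k+1)(2m_k+2^{2-k})<\infty$. Let $\varphi=8^kn_k^{1/d_k}$ on block $k$, and $\varphi=0$ elsewhere. The second bound gives
\[
\int\varphi^p\omega^\theta\,dF\le4\sum_k(d_k+1)\,8^{kp}\,m_k^{1-\theta-2p/d_k}<\infty\qquad(p\ge1,\ 0\le\theta<1),
\]
since $d_k\to\infty$ and $m_k$ decreases doubly exponentially.

\emph{Step 2: a configuration that recurs.} For $k\ge2$ let $E_k$ be the following event. Among the observations with index in $(n_{k-1},n_k]$, exactly $d_k+1$ have their value $Y$ in block $k$: one at $x_{k,0}$ with window $\Lambda_k$, and for each $l\ge1$ one at $x_{k,l}$ with window $\{x_{k,l-1},x_{k,l}\}$. Each of these $d_k+1$ pairs has $H^*$-probability at least $1/n_k$. On block $k$ we have $g\le4m_k$, so the block has $F^*$-probability at most $16(d_k+1)/n_k$. For large $k$, therefore,
\[
P(E_k)\ge2^{-(d_k+1)}\Big(1-\frac{16(d_k+1)}{n_k}\Big)^{n_k}\ge e^{-Cd_k}.
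\]
The $E_k$ are independent and $\sum_ke^{-Cd_k}=\infty$. So almost surely infinitely many of them occur.

Almost surely the following three statements also hold for all large $k$.
\begin{enumerate}
\item[(i)] None of $Y_1,\dots,Y_{n_{k-1}}$ lies in block $k$. Indeed, the probabilities of failure are at most $16(d_k+1)n_{k-1}/n_k$, which is summable.
\item[(ii)] At most $4^k$ of the first $n_k$ windows are among $\Lambda_{k+1},\Lambda_{k+2},\dots$. Indeed, the expected number is at most $8n_km_{k+1}=8\cdot2^k$, and Markov's inequality gives a summable bound.
\item[(iii)] Every $\hat F\in\M_{n_k}$ has $\hat F\{o\}>1/4$. This follows from Theorem \ref{crit}(a).
\end{enumerate}

\emph{Step 3: the mass of the block.} Fix $k$ for which $E_k$ and (i)--(iii) hold, and write $n=n_k$, $d=d_k$. Take $\hat F\in\M_n$ and a maximizing sequence converging to it. Let $\nu_l$ be the weight of the unique observation at $x_{k,l}$, and put $\sigma=\nu_1+\dots+\nu_d$ and $\gamma=4^{k+1}\sigma$. Far enough along the sequence, every long window has $W_j\ge1/4$, by (iii).

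For $1\le l\le d$, the scores of the observations at $x_{k,l},\dots,x_{k,d}$ add up to
\[
\frac{\nu_{l-1}}{\nu_{l-1}+\nu_l}-(\nu_l+\dots+\nu_d)\sum_j\frac1{W_j},
\]
where $j$ runs over the windows counted in (ii). By Lemma \ref{score}(a), it follows that $\nu_{l-1}/(\nu_{l-1}+\nu_l)\le\gamma+o(1)$. The score at $x_{k,0}$ likewise gives
\[
1\le\frac{\nu_0}{\nu_0+\nu_1}+4n\nu_0+o(1)\le\gamma+4n\nu_0+o(1).
\]
In the limit, the weights of $\hat F$ thus satisfy
\[
1\le\gamma+4n\nu_0,\qquad\nu_{l-1}\le\gamma(\nu_{l-1}+\nu_l)\quad(1\le l\le d).
\]
If $\gamma\le1/2$, these inequalities give $1/(8n)\le\nu_0\le(2\gamma)^d\nu_d\le(2\gamma)^d$. So $2\gamma\ge(8n)^{-1/d}$, and this bound is trivial if $\gamma>1/2$. Consequently
\[
\int\varphi\,d\hat F\ge8^kn^{1/d}\sigma\ge\frac{8^k\,8^{-1/d}}{2\cdot4^{k+1}}\ge\frac{2^k}{64}
\]
for every $\hat F\in\M_{n_k}$. Almost surely this happens for infinitely many $k$, which proves the theorem.
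\end{proof}

\end{document}
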